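# Möbius-Invariant Stereographic Multiple-Try Metropolis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic multiple-try Metropolis (SMTM) runs on a sphere whose location and radius are chosen by the user. Simulations suggest that extra candidates compensate for a bad choice. We ask whether they can remove the dependence on the sphere altogether, and how many are needed. With infinitely many candidates, there is exactly one family of schemes in which the location and radius cancel for every target. Its spectral gap is largest precisely for isotropic Student's $t$ targets with $d$ degrees of freedom, and on product targets it finds its own step size. With $N$ candidates, we determine the minimax spectral gap over the Student targets whose correct sphere lies within hyperbolic distance $\rho\ge1$ of the chosen one. Up to universal constants it is $\min\{1,d^{-1}\log(1+N/\rho)\}$. The upper bound holds for every reversible multiproposal algorithm whose candidates are drawn without knowledge of the target, and an explicit SMTM attains it.

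## 1. Introduction

Multiple-try Metropolis (MTM), due to Liu, Liang and Wong (2000), is a gradient-free Markov chain Monte Carlo method that examines $N$ candidates per iteration. The candidates can be evaluated in parallel. Algorithm 1 gives the version with a symmetric candidate density.

> **Algorithm 1 (MTM).** *Input:* state $z$, target density $p$, symmetric density $q$, weight $\omega$.
>
> - Generate $\hat z_1,\dots,\hat z_N$ i.i.d. from $q(z,\cdot)$. Pick $\hat z$ among them with probabilities proportional to $\omega(z,\hat z_i)$.
> - Generate $z_1^*,\dots,z_{N-1}^*$ i.i.d. from $q(\hat z,\cdot)$, and put $z_N^*=z$.
> - Move to $\hat z$ with probability
> $$1\wedge\frac{p(\hat z)\,\omega(\hat z,z)/\sum_i\omega(\hat z,z_i^*)}{p(z)\,\omega(z,\hat z)/\sum_i\omega(z,\hat z_i)}.$$

Wang and Yang (2025) introduced SMTM, which runs Algorithm 1 on a sphere through the stereographic framework of Yang, Łatuszyński and Roberts (2024). The projection has a location and a radius. Bell, Łatuszyński and Roberts (2024) and Waagepetersen et al. (2026) learn such parameters adaptively. Milinanni, Farghly and Yang (2026) prove single-try mixing bounds when they are suitably chosen. The experiments of Wang and Yang indicate another possibility: with several candidates, SMTM tolerates a badly placed sphere.

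Existing theory does not quantify this effect. For fixed $N$, the scaling limit of Wang and Yang has the same misspecification factor as for $N=1$. Their spectral gap bound for Student targets, of order $N^{2/p}$ with $p<d$, has no matching lower bound. Pozza and Zanella (2024) show that $N$ candidates gain at most a factor $N$. For Gaussian random walks on well-conditioned log-concave targets, they bound the gap by $O((\log N+\log d)^2/d)$. The limit $N\to\infty$ is studied by Gagnon, Maire and Zanella (2023), Caprio, Power and Wang (2025) and Glatt-Holtz et al. (2026). For one candidate, robustness of the gap to the step size is studied by Livingstone and Zanella (2022), and randomized or multiscale steps by Qin (2025) and Grazzi, Livingstone and Riou-Durand (2026).

In this paper we ask whether multiple tries can make SMTM forget its sphere. We show that they can do so exactly when $N=\infty$, and we classify the schemes that do. For finite $N$ we find the optimal trade-off between candidates, dimension and misspecification. The number of candidates needed is only logarithmic in the errors of location and radius, uniformly in the dimension.

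Section 2 constructs the invariant schemes, Section 3 gives their high-dimensional limit, and Section 4 treats finite $N$. Proofs are in the appendices. Throughout, $d\ge2$, targets are positive continuous densities on $\mathbb R^d$, and $c,C$ are positive universal constants that may change from line to line.

## 2. Möbius-Invariant SMTM

### 2.1. Spheres and Riesz Candidates

A *sphere* is a pair $w=(\mu,R)\in\mathbb R^d\times(0,\infty)$, with projection $\mathrm{SP}_w(z)=\mu+Rz_{1:d}/(1-z_{d+1})$. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and put
$$\Omega_w(x)=\frac{R^2+\|x-\mu\|^2}{2R},\qquad \tau_w=\frac{\Omega_w^{-d}}{|\mathbb S^d|}.$$
Thus $\tau_w$ is a Student's $t$ density with $d$ degrees of freedom. If $x=\mathrm{SP}_w(z)$ and $y=\mathrm{SP}_w(\hat z)$, then
$$b:=\frac{\|z-\hat z\|^2}{4}=\frac{\|x-y\|^2}{4\,\Omega_w(x)\Omega_w(y)},\qquad \sigma(\mathrm d\hat z)=\tau_w(y)\,\mathrm dy.\tag{1}$$
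A target $\pi$ has density $\pi_S=\pi/\tau_w$ with respect to $\sigma$. We write $t=\pi_S(\hat z)/\pi_S(z)$.

Let $P_N$ be the kernel of Algorithm 1 with target $\pi_S$. In particular, $P_1$ is the Metropolis kernel with proposal $q$. The *ideal scheme* $P_\infty$ is the Metropolis–Hastings kernel with proposal
$$Q_\infty(z,\mathrm d\hat z)\propto\omega(z,\hat z)\,q(z,\hat z)\,\sigma(\mathrm d\hat z).$$
For a $\pi$-reversible kernel $P$,
$$\operatorname{Gap}(P)=\inf_f\frac{\iint(f(x)-f(y))^2\,\pi(\mathrm dx)P(x,\mathrm dy)}{2\operatorname{Var}_\pi f}\le2.$$

For $s>0$, the *Riesz kernel* $K_s(z,\cdot)$ is the law of
$$\hat z=(1-2b)z+2\sqrt{b(1-b)}\,\xi,\tag{2}$$
where $b\sim\mathrm{Beta}(s,d/2)$ and $\xi$ is an independent uniform unit vector orthogonal to $z$. Its density with respect to $\sigma$ is
$$k_s=\kappa_s\,b^{s-d/2},\qquad \kappa_s=\frac{\mathrm B(d/2,d/2)}{\mathrm B(s,d/2)}.$$

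### 2.2. Exact Invariance

Call $\pi$ *regular* if $\pi_S$ extends to a positive continuous function on $\mathbb S^d$. This property does not depend on $w$.

**Theorem 2.1.** *Suppose $\omega q=G(t,b)$, where $G\ge0$ is continuous on $(0,\infty)\times(0,1)$, and suppose the normalizer of $Q_\infty$ is finite and positive for regular targets. Then $Q_\infty$, as a kernel on $\mathbb R^d$, is independent of $w$ for every regular target if and only if, for some $s>0$,*
$$G(t,b)\propto t^{\theta}\,b^{s-d/2},\qquad \theta=\frac12+\frac sd .$$
*In that case, whenever the normalizer is finite,*
$$Q_\infty(x,\mathrm dy)\propto\pi(y)^\theta\,\|x-y\|^{2s-d}\,\mathrm dy.\tag{3}$$
*For $s\le d/2$ it is finite for every target.*

*Proof.* See Appendix A.1.

Changes of sphere and rotations generate the Möbius group, so we call these schemes *Möbius-invariant*. One may draw candidates from $K_s$ and use the weight $t^\theta$. More generally, for any $\varepsilon>0$ one may use
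$$\text{candidates from }K_\varepsilon,\qquad \omega_s=t^{\theta}\,b^{s-\varepsilon}.\tag{4}$$
The family joins the two weights studied by Wang and Yang. The locally-balanced exponent $\theta=1/2$ is the limit $s\downarrow0$. The globally-balanced exponent $\theta=1$ occurs at $s=d/2$, where the ideal scheme samples exactly from $\pi$.

### 2.3. Ergodicity and Spectral Gap

**Theorem 2.2.** *Let $0<s<d/2$, and let $P_\infty$ have proposal (3).*

*(a) If $M=\inf_w\sup_x\pi(x)/\tau_w(x)<\infty$, then $P_\infty(x,\cdot)\ge(\kappa_s/M)\,\pi$ for all $x$. Hence $P_\infty$ is uniformly ergodic.*

*(b) For every target,*
$$\operatorname{Gap}(P_\infty)\le\frac{4s}{d+2s},$$
*with equality if and only if $\pi=\tau_{w_*}$ for some $w_*$. For these targets the scheme never rejects, whichever sphere it uses.*

*Proof.* See Appendix A.2.

The tail condition in (a) is that of Wang and Yang, but the constant now refers to the best sphere, which the user need not know.

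The conformal covariance of Riesz kernels is classical (Lieb, 1983). Part (b) combines the centering argument of Hersch (1970) with an operator inequality that Frank and Lieb (2012) used, together with that argument, to prove the sharp Hardy–Littlewood–Sobolev inequality.

## 3. Scaling Limit for the Invariant Scheme

Proposal (3) contains no length scale. On product targets it finds one from the target itself. Write ESJD for the stationary expected squared jumping distance.

**Theorem 3.1.** *Let $\pi(x)=\prod_{i=1}^df(x_i)$, where $f>0$ is absolutely continuous, has finite variance, and satisfies $I=\int(f')^2/f<\infty$. Fix $s>0$, and let $X\sim\pi$ and $Y\sim Q_\infty(X,\cdot)$. As $d\to\infty$, the acceptance rate tends to $1$ and*
$$\frac I8\,\|Y-X\|^2\ \Rightarrow\ \mathrm{Gamma}(s,1).$$
*In particular, $\liminf_d\mathrm{ESJD}\ge8s/I$.*

*Proof.* See Appendix B.

## 4. Finite $N$ Regime

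### 4.1. A Limit for All Multiproposal Algorithms

We measure misspecification by the hyperbolic distance $r=r(w,w_*)$, defined by
$$\cosh r=\frac{\|\mu-\mu_*\|^2+R^2+R_*^2}{2RR_*}.$$
It is logarithmic in large errors. A radius that is wrong by a factor $10^6$ gives $r\approx14$.

This distance is implicit in Wang and Yang (2025, Section 3). For $w=(0,\sqrt{\lambda d})$ and $w_*=(m\mathbf 1,\sqrt{(1-m^2)d})$, the product of their radius and location penalties is
$$\frac{4\lambda}{(1+\lambda)^2}(1-m^2)=\frac1{\cosh^2r}.$$
For Gaussian marginals, their gain over Euclidean MTM is therefore $1/\tanh^2r$.

Fix $w$, and let $\mathcal T_\rho=\{\tau_{w_*}:r(w,w_*)\le\rho\}$. Each of these targets is uniform on some sphere, so misspecification is the only source of difficulty.

An *$N$-try scheme* draws $N$ candidates from a joint law that may depend on the current state, but not on the target. It then stays or moves to one of the candidates. The selection rule may depend on the target in any way, provided the resulting kernel $P^\pi$ is $\pi$-reversible. The candidates may be dependent, Euclidean, or drawn on different spheres.

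**Theorem 4.1.** *For every $\rho>0$ and every $N$-try scheme,*
$$\inf_{\pi\in\mathcal T_\rho}\operatorname{Gap}(P^\pi)\le\frac{32}{d\,\tanh^2(\rho/2)}\,\log\Big(1+\frac{6N\tanh\rho}{\rho}\Big).$$

*Proof.* See Appendix C.2.

### 4.2. An Optimal SMTM

> **Algorithm 2.** *Input:* a sphere $w$, $N\ge1$ and $\rho\ge1$.
>
> - Set $\varepsilon=1/\rho$ and $s=\max\{1,\min(d,\log(N/\rho))/500\}$.
> - At each iteration, toss a fair coin to choose between the weight $\omega_s$ in (4) and the weight $\tilde\omega=(1\wedge t)\,b^{1-\varepsilon}$.
> - Perform one SMTM step with this weight and $N$ candidates from $K_\varepsilon$.

In the proof, the invariant weight supplies long moves in the bulk, and $\tilde\omega$ brings the chain back from the region that the misplaced sphere stretches most. Weighting by jump length goes back at least to Yang, Levi, Craiu and Rosenthal (2019).

**Theorem 4.2.** *Suppose $M^{-1}\le\pi/\tau_{w_*}\le M$ for some $w_*$ with $r(w,w_*)\le\rho$. Then the spectral gap of Algorithm 2 is at least*
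$$cM^{-6}\min\Big\{1,\frac{\log(1+N/\rho)}d\Big\}.$$
*Together with Theorem 4.1, this gives, with universal constants for all $d\ge2$, $N\ge1$ and $\rho\ge1$,*
$$\sup_{N\text{-try schemes}}\ \inf_{\pi\in\mathcal T_\rho}\operatorname{Gap}(P^\pi)\ \asymp\ \min\Big\{1,\frac{\log(1+N/\rho)}d\Big\}.\tag{5}$$

*Proof.* See Appendix C.3.

Thus the minimax gain from parallel candidates is linear until $N\approx\rho$, and logarithmic afterwards. A user who has no estimate of the error can take $\rho=\sqrt N$. For every target in $\mathcal T_{\sqrt N}$, the gap is then at least a constant times the best guarantee available to a user who knows that $r\le1$.

**Remark 4.3.** The original SMTM is far from (5). With its Gaussian candidates, any step size, and globally- or locally-balanced weights,
$$\inf_{\pi\in\mathcal T_\rho}\operatorname{Gap}(P_N)\le C\big(Ne^{-d\rho/2}\big)^{4/(d+4)}\qquad(\rho\ge1).$$
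This crude bound is proved in Appendix C.2. To keep a gap of order $1/d$ as $\rho\to\infty$, that algorithm needs $N$ exponential in $d\rho$. Algorithm 2 needs only $N=\lceil\rho\rceil$.

## 5. Conclusion

With Riesz candidates and the matching power weight, ideal SMTM does not depend on its sphere. For finite $N$, formula (5) gives the cost of a misplaced sphere. The finite-$N$ lower bound covers targets within a bounded factor of an isotropic Student law, and we do not claim that Theorem 4.1 is sharp as $\rho\to0$. The constants have not been optimized, and the algorithms have not been tested numerically.

## Appendix A. Proofs in Section 2

### A.1. Proof of Theorem 2.1

*Sufficiency.* By (1), the power of $\Omega_w(y)$ in $t^\theta b^{s-d/2}\sigma(\mathrm d\hat z)$ is $d\theta-(s-d/2)-d=0$. This gives (3). If $s\le d/2$, then $\pi_S^\theta\in L^1(\sigma)$. This function is bounded near $z$, and $k_s(z,\cdot)$ is bounded away from $z$, so the normalizer is finite.

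*Necessity.* Take $x=0$. Put $n=R^2+\|\mu\|^2$, $\eta=\mu/n$ and $\lambda=R^2/n^2$. The pair $(\eta,\lambda)$ ranges over $\mathbb R^d\times(0,\infty)$. With $E=1-2\langle\eta,y\rangle+\|\eta\|^2\|y\|^2$, we have
$$\frac{\Omega_w(y)}{\Omega_w(0)}=E+\lambda\|y\|^2,\qquad b=\frac{\lambda\|y\|^2}{E+\lambda\|y\|^2}.$$
Define $\Psi(p,v)=(1+v)^{-d}\,G\big(p(1+v)^d,\,v/(1+v)\big)$, and let $p=\pi(y)/\pi(0)$. The density of $Q_\infty(0,\cdot)$ is proportional to the left side of (6) below. Comparing with $(\eta,\lambda)=(0,1)$, invariance and continuity give a constant $\Gamma>0$ such that
$$E^{-d}\,\Psi\big(pE^d,\lambda\|y\|^2/E\big)=\Gamma\,\Psi(p,\|y\|^2)\qquad(y\ne0,\ E>0).\tag{6}$$

Choose $(p_0,y_0)$ with $\Psi(p_0,\|y_0\|^2)>0$ and $E(y_0)>0$. All regular targets with $\pi(y_0)/\pi(0)=p_0$ give the same $\Gamma$. At any other nonzero $y$, such targets realize every value of $p$. So (6) holds for all $p>0$, with $\Gamma=\Gamma(\eta,\lambda)$.

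For $\eta=0$, (6) reads $\Psi(p,\lambda v)=\Gamma(0,\lambda)\Psi(p,v)$. Hence $\Gamma(0,\cdot)$ is continuous and multiplicative, and $\Psi(p,v)=\psi(p)v^\kappa$ for some real $\kappa$.

For $\eta\ne0$, the quantity $E$ takes every positive value. Setting $p=\lambda=1$ in (6) gives $\psi(E^d)\propto E^{d+\kappa}$. Therefore $G\propto t^{1+\kappa/d}b^\kappa$. Finiteness of the normalizer when $\pi_S=1$ forces $s:=\kappa+d/2>0$. ∎

### A.2. Proof of Theorem 2.2

By invariance we may work on any sphere. Put $Z=K_s\pi_S^\theta$ and $V=Z\pi_S^{\theta-1}$. With respect to $\sigma\otimes\sigma$, proposed moves at stationarity have density $k_s\,\pi_S(z)^\theta\pi_S(\hat z)^\theta/V(z)$. Accepted moves have density
$$F=\frac{k_s\,\pi_S(z)^\theta\pi_S(\hat z)^\theta}{V(z)\vee V(\hat z)}.$$

*(a)* If $\pi_S\le M'$, then $Z\le M'^{\,\theta}$. Since $k_s\ge\kappa_s$,
$$\frac F{\pi_S(z)}=k_s\,\pi_S(\hat z)^\theta\Big(\frac1{Z(z)}\wedge\frac{t^{1-\theta}}{Z(\hat z)}\Big)\ge\frac{\kappa_s\,\pi_S(\hat z)}{M'}.$$
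Now optimize over the sphere.

*(b)* By the Funk–Hecke formula, $K_s$ acts on spherical harmonics of degree $j$ with eigenvalue
$$\lambda_j(s)=\mathbb E\,{}_2F_1(-j,j+d-1;d/2;b)=\prod_{i=0}^{j-1}\frac{d/2-s+i}{d/2+s+i}.$$
The second equality is the Pfaff–Saalschütz sum and holds for every $s>0$. If $\pi=\tau_{w_*}$, then on the sphere $w_*$ we have $P_\infty=K_s$. This kernel has no rejections, and its gap is $1-\lambda_1(s)=4s/(d+2s)=:\gamma$.

Now let $\pi$ be arbitrary. Hersch's lemma states that some conformal map of $\mathbb S^d$ moves any given probability density to one with barycenter zero (see Frank and Lieb, 2012). Every conformal map is a change of sphere followed by an orthogonal map. So we may choose $w$ with $\int z\,\pi_S\,\mathrm d\sigma=0$. Testing the gap with the $d+1$ coordinates and summing gives
$$\operatorname{Gap}(P_\infty)\le\iint2bF.$$

Put $\phi=\pi_S^\theta V^{-1/2}=\pi_S^{(1+\theta)/2}Z^{-1/2}$. This is integrable because $Z$ is bounded below. We have $F\le k_s\,\phi(z)\phi(\hat z)$ and $2bk_s=\gamma k_{s+1}$, so
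$$\operatorname{Gap}(P_\infty)\le\gamma\,\langle\phi,K_{s+1}\phi\rangle .$$
The arithmetic–geometric mean inequality, applied to $1/V(z)$ and $1/V(\hat z)$, gives $\langle\phi,K_s\phi\rangle\le1$. Equality holds only if $V$ is constant.

For $j\ge1$ we have $\lambda_j(s)>0$ and
$$\frac{\lambda_j(s+1)}{\lambda_j(s)}=\frac{(d/2-s-1)(d/2+s)}{(d/2-s-1+j)(d/2+s+j)}<1.$$
Let $\Pi_j$ be the projection onto degree $j$. Expanding $\phi\wedge n$ in harmonics and letting $n\to\infty$ yields, for each $j\ge1$,
$$\langle\phi,K_{s+1}\phi\rangle\le\langle\phi,K_s\phi\rangle-\big(\lambda_j(s)-\lambda_j(s+1)\big)\|\Pi_j\phi\|_2^2\le1 .$$
This proves the bound. If equality holds, both $\phi$ and $V$ are constant, and hence so is $\pi_S$. ∎

## Appendix B. Proof of Theorem 3.1

Take $d$ so large that $\theta\le3/4$. Let $\xi$ be a uniform unit vector in $\mathbb R^d$, independent of $X$, and define
$$L=\frac{\pi(X+\ell\xi)}{\pi(X)},\qquad M_\ell(X)=\mathbb E[L^\theta\mid X],\qquad A(X)=\int_0^\infty\ell^{2s-1}M_\ell(X)\,\mathrm d\ell .$$
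Given $X$, the length $\|Y-X\|$ has density $\ell^{2s-1}M_\ell(X)/A(X)$.

*Step 1: fixed $\ell$.* We use local asymptotic normality of location families with finite Fisher information (Hájek and Šidák, 1967, Chapter VI). It states that if $\sum\delta_i^2=\ell^2$ and $\max|\delta_i|\to0$, then
$$\sum_i\log\frac{f(X_i+\delta_i)}{f(X_i)}=\sum_i\delta_i\frac{f'}{f}(X_i)-\frac{I\ell^2}2+o_{\mathbb P}(1).$$
For independent directions $\xi,\xi'$, both $\max|\xi_i|$ and $\langle\xi,\xi'\rangle$ tend to zero in probability. By the Lindeberg theorem, the two corresponding values of $\log L$ converge jointly to independent $\mathcal N(-I\ell^2/2,I\ell^2)$ variables.

For each $T>1$, it follows that $\mathbb E[(L\wedge T)^\theta\mid X]$ converges in $L^2$ to a constant. Since $\mathbb EL=1$, truncation costs at most $T^{-1/4}$ in $L^1$. As $\theta\to1/2$, we obtain $M_\ell(X)\to e^{-I\ell^2/8}$ in $L^1$.

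*Step 2: domination.* The function $h(y)=\int\sqrt{f(x)f(x+y)}\,\mathrm dx$ is continuous and less than one for $y\ne0$. It satisfies $1-h(y)\sim Iy^2/8$ at zero, and $h(y)=O(1/|y|)$ by Chebyshev's inequality. Hence $h(y)^2\le(1+c_fy^2)^{-1}$ for some $c_f>0$. By Hölder's inequality,
$$\int f(x)^{1-\theta}f(x+y)^\theta\,\mathrm dx\le h(y)^{2(1-\theta)}\le(1+c_fy^2)^{-1/4}.$$

Fix an integer $k>4s$. Let $W_1,\dots,W_k$ be the sums of $\xi_i^2$ over disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Then
$$\mathbb EM_\ell\le\mathbb E\prod_{j\le k}(1+c_f\ell^2W_j)^{-1/4}\le1\wedge\big[(c_f\ell^2)^{-k/4}\,\mathbb EW_1^{-k/4}\big].$$
The Beta moment $\mathbb EW_1^{-k/4}$ tends to $k^{k/4}$. Dominated convergence now gives
$$\mathbb E\int_0^\infty\ell^{2s-1}\big|M_\ell(X)-e^{-I\ell^2/8}\big|\,\mathrm d\ell\to0.$$
This proves the Gamma limit. It also shows that $A(X)$ converges in $L^1$ to a positive constant.

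*Step 3: acceptance.* The density $f$ is bounded, since $\int|f'|\le\sqrt I$. With finite variance, this gives $\mathbb E|\log f(X_1)|<\infty$. So $\pi(X)^{2s/d}$ is bounded and converges in probability to a positive constant. Therefore $V=\pi^{2s/d}A$ satisfies $V(X)\to v$ in $L^1$ for some $v>0$.

The symmetric density $F_0(x,y)=(\pi(x)\pi(y))^\theta\|x-y\|^{2s-d}/|\mathbb S^{d-1}|$ has marginal $V\pi$. Accepted moves have density $F_0/(V(x)\vee V(y))$. For every $v'>v$, the acceptance rate is thus at least
$$\frac{\mathbb EV-2\,\mathbb E[V;V>v']}{v'}\longrightarrow\frac v{v'} .$$
Let $v'\downarrow v$. The bound on the ESJD follows from Fatou's lemma. ∎

## Appendix C. Proofs in Section 4

### C.1. Two Lemmas

The first lemma expresses the known Möbius structure of this Student family (see Kato and McCullagh, 2020).

**Lemma C.1.** *If $x=\mathrm{SP}_w(z)$ and $r=r(w,w_*)$, then*
$$\Omega_{w_*}(x)/\Omega_w(x)=\cosh r+\sinh r\,\langle z,e\rangle$$
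*for some unit vector $e$. For fixed $w$, every function of this form arises from some $w_*$.*

*Proof.* Translate and rescale so that $w=(0,1)$. Then
$$1/\Omega_w=1-z_{d+1},\qquad x/\Omega_w=z_{1:d},\qquad \|x\|^2/\Omega_w=1+z_{d+1}.$$
The ratio is therefore $\cosh r+\langle z,v\rangle$, where
$$v=\Big(-\frac{\mu_*}{R_*},\ \frac{1-R_*^2-\|\mu_*\|^2}{2R_*}\Big),\qquad\|v\|^2=\cosh^2r-1.$$
Given any $v$, we recover $w_*$ from $1/R_*=\sqrt{1+\|v\|^2}+v_{d+1}$ and $\mu_*=-R_*v_{1:d}$. ∎

Since $\tau_{w_*}$ has total mass one, the lemma implies
$$\int(p+\langle v,e\rangle)^{-d}\,\sigma(\mathrm de)=(p^2-\|v\|^2)^{-d/2}\qquad(p>\|v\|).\tag{7}$$

The second lemma compares $P_N$ with $P_\infty$. Unlike the comparisons of Caprio, Power and Wang (2025), it needs only a first moment of the weights.

**Lemma C.2.** *Suppose $\omega,q>0$ and $Z(z)=\int\omega q\,\mathrm d\sigma<\infty$. Then the off-diagonal transition densities satisfy $p_N\ge\frac14\min\{Np_1,p_\infty\}$.*

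*Proof.* Let $S$ be the total weight of $N-1$ independent candidates drawn from $z$, and put
$$X=\frac{\omega(z,\hat z)+S}{Nq(z,\hat z)\,\pi_S(z)\,\omega(z,\hat z)}.$$
Define $\hat X$ independently, with $z$ and $\hat z$ exchanged. Algorithm 1 and Jensen's inequality give
$$\pi_S(z)p_N(z,\hat z)=\mathbb E\frac1{X\vee\hat X}\ge\frac1{\mathbb EX+\mathbb E\hat X}.$$
Moreover,
$$\mathbb EX\le\frac1{Nq\,\pi_S(z)}+\frac{Z(z)}{q\,\pi_S(z)\,\omega}\le\frac1{\pi_S(z)}\Big(\frac1{Np_1}+\frac1{p_\infty}\Big).$$
By reversibility the last expression is symmetric in $z,\hat z$. So it also bounds $\mathbb E\hat X$. ∎

### C.2. Proofs of Theorem 4.1 and Remark 4.3

Let $g$ be the infimum of the gaps. Work on the sphere $w$, and index the targets by $(r,e)$ as in Lemma C.1. Thus $\pi_S=A^{-d}$, where $A(z)=\cosh r+\sinh r\,\langle z,e\rangle$. Put
$$\bar A=\frac{A(z)+A(\hat z)}2,\qquad\zeta=b\sinh^2r,\qquad a=\frac b{A(z)A(\hat z)}.$$
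By (1), $4a$ is the squared chord on the sphere $w_*$, where the target is uniform. Testing with the coordinates of that sphere gives $g\le2\,\mathbb Ea$, the expectation being over one stationary step.

Let $\bar Q$ be the average of the $N$ marginal candidate kernels. Let $\nu$ be the symmetrization of $\sigma(\mathrm dz)\bar Q(z,\mathrm d\hat z)$. This probability measure does not depend on the target. Off the diagonal, the law of a stationary step is at most $2N\pi_S(z)\,\nu$. That law is symmetric, so, as in Pozza and Zanella (2024), it is at most
$$2N\big(\pi_S(z)\wedge\pi_S(\hat z)\big)\,\nu\le2N\bar A^{-d}\,\nu.\tag{8}$$

Since $\|z+\hat z\|^2=4(1-b)$, identity (7) gives
$$\int\bar A^{-d}\,\sigma(\mathrm de)=(1+\zeta)^{-d/2}.\tag{9}$$
Also $A\ge\exp(-r)$ and $\bar A\ge\cosh r-\sqrt{1-b}\,\sinh r\ge(1+\zeta)\exp(-r)$. Hence $A(z)A(\hat z)\ge(1+\zeta)\exp(-2r)$, and
$$a\le4\coth^2r\ \frac\zeta{1+\zeta}\le4\coth^2r\,\log(1+\zeta).$$

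Let $\eta=d\tanh^2(\rho/2)/16$ and $r\in[\rho/2,\rho]$. Jensen's inequality and (8) give
$$\exp(\eta g/2)-1\le\mathbb E[\exp(\eta a)-1]\le2N\int\bar A^{-d}\big((1+\zeta)^{d/4}-1\big)\,\mathrm d\nu .$$
Average over $e$ using (9), and then over $r\in[\rho/2,\rho]$. At fixed $b>0$ we have $\mathrm dr=\frac12\tanh r\,\mathrm d\zeta/\zeta$, so
$$\exp(\eta g/2)-1\le\frac{2N\tanh\rho}\rho\int_0^\infty\big((1+\zeta)^{-d/4}-(1+\zeta)^{-d/2}\big)\frac{\mathrm d\zeta}\zeta .$$
By Dirichlet's formula for the digamma function $\psi$, the integral equals $\psi(d/2)-\psi(d/4)\le\log2+4/d<3$. This proves Theorem 4.1. ∎

*Proof of Remark 4.3.* Gaussian candidates with step size $h$ have $1-2b=(1+h^2\chi_d^2)^{-1/2}$. Hence $(1\wedge h^2\chi_d^2)/8\le b\le h^2\chi_d^2/4$.

At $r=0$ all weights are equal and every proposal is accepted, so $g\le2\mathbb Eb\le2(1\wedge h^2d)$. At $r=\rho$, use $a\le1$, (8) and (9) to get
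$$g\le4N\,\mathbb E(b\sinh^2\rho)^{-d/4}\le NC^d\exp(-d\rho/2)\,(1\wedge h^2d)^{-d/4}.$$
Here we used $\mathbb E(\chi_d^2)^{-d/4}=2^{-d/4}\Gamma(d/4)/\Gamma(d/2)\le C^dd^{-d/4}$. Combining the two bounds gives $g^{1+d/4}\le NC^d\exp(-d\rho/2)$. ∎

### C.3. Proof of Theorem 4.2

Replacing $\tau_{w_*}$ by $\pi$ changes each weight by a factor in $[M^{-2},M^2]$. By the formula for $\pi_Sp_N$ in Lemma C.2, the Dirichlet form decreases by at most a factor $M^5$. Variances increase by at most a factor $M$. So we may assume $\pi=\tau_{w_*}$.

We bound the conductance by a smoothed form of the close-coupling argument (see Andrieu et al., 2024). Put $\Lambda=N/\rho$. All kernel identities and inequalities below are meant off the diagonal.

**Step 1: coordinates.** Work on the sphere $w_*$, where the target is $\sigma$. Write $u$ for the current point and $v$ for the next, and use primes for values at $v$. By Lemma C.1,
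$$J:=\Omega_w/\Omega_{w_*}=\cosh r+u_e\sinh r,$$
where $u_e$ is the coordinate of $u$ along a unit vector $e$. Define
$$H=\frac J{\cosh r},\qquad a=\frac{\|u-v\|^2}4,\qquad\Delta=d\log\frac{H'}H .$$
Then $t=\exp\Delta$, $b=a/(JJ')$, $0<H\le2$, and
$$\|\nabla H\|^2\le\|\nabla u_e\|^2=1-u_e^2\le2H.\tag{10}$$

Let $m(u,\mathrm dv)=\mathrm B(d/2,d/2)\,a^{-d/2}\sigma(\mathrm dv)$ and $n_s=1/\mathrm B(s,d/2)$. Under $m$, the direction $\xi$ is uniform and $a$ has density $a^{-1}(1-a)^{d/2-1}$. From now on $K_s=n_sa^sm$ denotes the Riesz kernel of the sphere $w_*$. By (1), the Riesz kernel of index $\varepsilon$ on the sphere $w$ is
$$n_\varepsilon\Big(\frac a{JJ'}\Big)^{\varepsilon}\Big(\frac J{J'}\Big)^{d/2}m.\tag{11}$$

It follows that $P_1=n_\varepsilon b^\varepsilon\exp(-|\Delta|/2)\,m$. Wendel's inequality $\Gamma(x+\varepsilon)/\Gamma(x)\ge x(x+\varepsilon)^{\varepsilon-1}$ gives $n_\varepsilon\ge\varepsilon d^\varepsilon/4$. Since $JJ'\le H\exp(2\rho)$ and $\varepsilon=1/\rho\le1$,
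$$\rho P_1\ge\frac1{30}\Big(1\wedge\frac{ad}H\Big)\exp(-|\Delta|/2)\,m.\tag{12}$$
For any Markov kernel under which $\xi$ is uniform and independent of $a$, (2) and (10) give
$$\mathbb E\Big|\frac{H'}H-1\Big|\le\frac{2\,\mathbb Ea}H+\sqrt{\frac{8\,\mathbb Ea}{dH}}.\tag{13}$$

Let $\tilde P_N$ and $P_N$ be the kernels with weights $\tilde\omega$ and $\omega_s$. Theorem 2.1 gives $P_\infty=K_s$. Define the symmetric sub-Markov kernels
$$\tilde T=\min\{\rho P_1,\tilde P_\infty\},\qquad T=\min\{NP_1,K_s\}.$$
By Lemma C.2,
$$\tilde P_N\ge\tfrac14(1\wedge\Lambda)\,\tilde T,\qquad P_N\ge\tfrac14\,T.\tag{14}$$

**Step 2: short moves everywhere.** The ideal kernel for $\tilde\omega$ is
$$\tilde P_\infty=\frac{a\exp(-|\Delta|/2)}{HH'\,(W\vee W')}\,m,\qquad W(u)=\int\frac{a\exp(-|\Delta|/2)}{HH'}\,m(u,\mathrm dv).$$
We bound $W$ using a third sphere, adapted to $u$. Checking $H'\ge H$ and $H'<H$ separately, and using $d\ge2$, we find
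$$\frac{\exp(-|\Delta|/2)}{HH'}\le\frac1{H^2}\Big(\frac{2H}{H+H'}\Big)^{d/2+1}.$$
For fixed $u$, the function
$$\hat J(v)=\frac{H(u)+H(v)}{\sqrt{(1+H(u))^2-\tanh^2r}}$$
has the form in Lemma C.1, and $\hat J(u)^2\le2H(u)$. The kernel (11), with $\hat J$ in place of $J$ and index $1$, has mass one. Since $n_1=d/2$,
$$W(u)\le\frac1{H^2}\int a\Big(\frac{\hat J(u)}{\hat J(v)}\Big)^{d/2+1}m(u,\mathrm dv)=\frac{2\hat J(u)^2}{dH^2}\le\frac4{dH}.$$
As $H\vee H'\le H\exp(|\Delta|/2)$, we obtain
$$\tilde P_\infty\ge\frac{ad}{4H}\exp(-|\Delta|)\,m.\tag{15}$$

Let $U$ be the Markov kernel with uniform direction under which $a$ has density $2(\ell-a)_+/\ell^2$, where $\ell=H/(400d)$. Then $U\le C(ad/H)\mathbf 1_{a\le\ell}\,m$. Under $U$, the right side of (13) is less than $1/(6d)$. So $|H'/H-1|\le1/d$, and hence $|\Delta|\le2$, with probability at least $5/6$. By (12) and (15), for every $u$ and every measurable set $S$,
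$$\tilde T(u,S)\ge c\,\big(U(u,S)-\tfrac16\big).\tag{16}$$

**Step 3: long moves in the bulk.** Let $D=\{u_e\ge-3/5\}$, on which $H\ge2/5$. Suppose $s>1$, so that $d\ge500s$ and $\Lambda\ge\exp(500s)$.

Fix $u\in D$. Under $K_s$ we have $\mathbb Ea\le2s/d$, and the right side of (13) is at most $17s/d$. By Markov's inequality, with probability at least $5/6$,
$$a\le24s/d\qquad\text{and}\qquad|H'/H-1|\le204s/d\le\tfrac12 .$$
On this event $|\Delta|\le408s$. Using $n_s\le d^s/\Gamma(s)$ and $\Gamma(s)\ge s^{s-1}\exp(-s)$, together with (12), we have on this event
$$K_s\le\exp(6s)\,(1\wedge ad)\,m\le\frac\Lambda{60}\exp(-204s)\,(1\wedge ad)\,m\le NP_1 .$$
Therefore
$$T(u,S)\ge K_s(u,S)-\tfrac16\qquad(u\in D).\tag{17}$$

**Step 4: smoothing.** For every measurable $S$, the functions $K_s\mathbf 1_S$ and $U\mathbf 1_S$ are Lipschitz, and
$$\|\nabla K_s\mathbf 1_S\|\le Cd/\sqrt s,\qquad\|\nabla U\mathbf 1_S\|\le Cd/\sqrt H.\tag{18}$$

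To prove this, move $u$ along a geodesic with unit tangent $\eta$. For almost every $v$, the density $k(u,v)$ of either kernel is absolutely continuous along it. By Fubini's theorem it suffices to bound $\mathbb E|\partial_\eta\log k|$. We have
$$|\partial_\eta a|=\sqrt{a(1-a)}\,|\langle\xi,\eta\rangle|,\qquad\mathbb E|\langle\xi,\eta\rangle|\le d^{-1/2}.$$

For $K_s$, where $1\le s\le d/2$, this gives
$$\mathbb E|\partial_\eta\log k|\le\sqrt d\ \mathbb Ea^{-1/2}=\sqrt d\ \frac{\mathrm B(s-1/2,d/2)}{\mathrm B(s,d/2)}\le\frac{Cd}{\sqrt s}.$$
For $U$ we have $k\propto(a(1-a))^{1-d/2}(\ell-a)_+\ell^{-2}$. Also $\mathbb Ea^{-1/2}\le4\ell^{-1/2}$ and $\mathbb E(\ell-a)^{-1}=2/\ell$. By (10),
$$\mathbb E|\partial_\eta\log k|\le C\sqrt{d/\ell}+4\|\nabla\ell\|/\ell\le Cd/\sqrt H .$$
This proves (18).

Write $\partial(S)=\int_ST(u,S^c)\,\sigma(\mathrm du)$, and define $\tilde\partial(S)$ in the same way from $\tilde T$. Let $\chi(x)=0\vee((3x-1)\wedge1)$ and $\tilde f=\chi(U\mathbf 1_S)$.

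Outside the set $\mathcal B=\{|U\mathbf 1_S-\mathbf 1_S|\ge1/3\}$, we have $\tilde f=\mathbf 1_S$ and $\nabla\tilde f=0$. By (16), from each point of $\mathcal B$ the kernel $\tilde T$ crosses between $S$ and $S^c$ with probability at least $c$. Symmetry gives $\sigma(\mathcal B)\le C\tilde\partial(S)$. Hence, by (18),
$$\int\Big(|\tilde f-\mathbf 1_S|+\frac{\sqrt H}d\|\nabla\tilde f\|\Big)\mathrm d\sigma\le C\,\tilde\partial(S).\tag{19}$$
When $s>1$, the same argument with (17) and $f=\chi(K_s\mathbf 1_S)$ gives
$$\int_D\Big(|f-\mathbf 1_S|+\frac{\sqrt s}d\|\nabla f\|\Big)\mathrm d\sigma\le C\,\partial(S).\tag{20}$$

**Step 5: two inequalities on the sphere.** Every Lipschitz $\varphi\ge0$ satisfies
$$\inf_{y\in\mathbb R}\int_D|\varphi-y|\,\mathrm d\sigma\le\frac C{\sqrt d}\int_D\|\nabla\varphi\|\,\mathrm d\sigma,\tag{21}$$
$$\frac35\int_{D^c}\varphi\,\mathrm d\sigma\le\int_D\varphi\,\mathrm d\sigma+\frac1d\int\sqrt{2H}\,\|\nabla\varphi\|\,\mathrm d\sigma.\tag{22}$$
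Inequality (22) follows from (10) and the identity $\int\langle\nabla\varphi,\nabla u_e\rangle\,\mathrm d\sigma=d\int\varphi\,u_e\,\mathrm d\sigma$.

With $\mathbb S^d$ in place of $D$, (21) is the standard consequence of Lévy's isoperimetric inequality. To pass to $D$, use stereographic coordinates of radius one with $-e$ at infinity, so that $D=\{\|x\|\le2\}$. The inversion $x\mapsto4x/\|x\|^2$ fixes the boundary of $D$ and maps $D^c$ onto its interior. It stretches spherical lengths by
$$j=\frac{4(1+\|x\|^2)}{16+\|x\|^2}\in[1,4]\qquad\text{on }D^c,$$
and volumes by $j^d\ge j$. Extending $\varphi|_D$ by this inversion therefore at most doubles the integral of $\|\nabla\varphi\|$. Applying the whole-sphere inequality to the extension proves (21).

**Step 6: conductance.** Replacing $S$ by $S^c$ if necessary, assume $\sigma(S\cap D)\le\sigma(D\setminus S)$. Then $\sigma(S\cap D)=\inf_y\int_D|\mathbf 1_S-y|\,\mathrm d\sigma$. Combining (21) with (19), and with (20) when $s>1$, gives
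$$\sigma(S\cap D)\le C\sqrt d\ \tilde\partial(S),\qquad\sigma(S\cap D)\le C\sqrt{d/s}\ \partial(S).$$
Combining (22) with (19) gives
$$\sigma(S)\le C\,\sigma(S\cap D)+C\,\tilde\partial(S).$$

Complete $\tilde T$ and $(T+\tilde T)/2$ to Markov kernels by adding holding probability. The first has conductance at least $c/\sqrt d$. When $s>1$, the second has conductance at least $c\sqrt{s/d}$. A reversible kernel with conductance $\Phi$ has gap at least $\Phi^2/8$ (Lawler and Sokal, 1988). By (14), the gap of Algorithm 2 is therefore at least $c(1\wedge\Lambda)/d$ in all cases, and at least $cs/d$ when $s>1$.

Finally, $\min\{d,\log(1+\Lambda)\}$ is at most $C(1\wedge\Lambda)$ when $s=1$, and at most $Cs$ when $s>1$. This proves the theorem. ∎
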